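# The Calogero Couplings Accessible to Generalized Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Gaussian ensembles are linked to the Calogero Hamiltonian by Dyson's Fokker–Planck equation with β = 1, 2, 4. The equation itself makes sense for every β > 0. We ask when its solution started from levels $\mu_1\ge\dots\ge\mu_N$, $N\ge3$, is, at one positive time, the eigenvalue law of a Hermitian matrix with jointly Gaussian entries. Means and covariances are arbitrary, and the levels may have any common multiplicity. If $\mu_2>\mu_{N-1}$, we prove that such a matrix exists only for β = 1, 2, 4. If $\mu_2=\mu_{N-1}$, we construct one for every positive integer β. Thus, for $N\ge4$, two spikes of the same sign force the threefold way without any assumption of symmetry, while two spikes of opposite signs allow exactly the integer couplings.

---

The levels of a random matrix and the particles of an integrable one-dimensional gas can obey the same evolution equation. Dyson [1] found this for the invariant Gaussian ensembles. Shukla [2] obtained it for generalized Gaussian ensembles, whose entries have arbitrary means and variances. Along a flow of these parameters, measured by a complexity parameter $Y$, the density of the levels satisfies

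$$
\frac{\partial P}{\partial Y}=\sum_i\frac{\partial}{\partial\lambda_i}\Big[\frac{\partial}{\partial\lambda_i}+\gamma\lambda_i-\sum_{j\ne i}\frac{\beta}{\lambda_i-\lambda_j}\Big]P .\tag{1}
$$

After a similarity transformation and a shift of energy, this is the imaginary-time Schrödinger equation of the Calogero Hamiltonian

$$
-\sum_i\frac{\partial^2}{\partial\lambda_i^2}+\frac{\beta(\beta-2)}2\sum_{i<j}\frac1{(\lambda_i-\lambda_j)^2}+\frac{\gamma^2}4\sum_i\lambda_i^2 .
$$

The correspondence in [2] allows arbitrary initial conditions but only the three classical values of β. Once invariance is given up, the usual reason for this restriction is gone. Correlations between entries, or degeneracies larger than Kramers', might produce other couplings. This paper determines how far such an extension can go.

Let $\mathsf P_t^\mu$ be the solution of eq. (1) with $\gamma=0$ and $Y=t/2>0$, started from the point $\mu=(\mu_1\ge\dots\ge\mu_N)$. We call $\mu$ the *source*. A nonzero $\gamma$ only replaces $t$ by $(e^{2\gamma Y}-1)/\gamma$ and multiplies the levels by $e^{-\gamma Y}$.

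A *Gaussian realization* of $\mathsf P_t^\mu$ is a random Hermitian $Nm\times Nm$ matrix, for some $m\ge1$, with two properties:

- The real and imaginary parts of its entries are jointly Gaussian, possibly with singular covariance.
- Its spectrum consists of levels $\lambda_1\ge\dots\ge\lambda_N$ with law $\mathsf P_t^\mu$, each repeated $m$ times.

The mean, the covariance and $m$ may all depend on $N,\beta,\mu,t$.

**Theorem 1.** *Let $N\ge4$ and $\mu_2>\mu_{N-1}$. Then $\mathsf P_t^\mu$ has a Gaussian realization if and only if $\beta\in\{1,2,4\}$.*

**Theorem 2.** *Let $N\ge3$ and $\mu_2=\mu_{N-1}$. Then $\mathsf P_t^\mu$ has a Gaussian realization for every positive integer $\beta$. If also $\mu_1>\mu_2$ and $\mu_{N-1}>\mu_N$, it has none for any other $\beta$.*

For arbitrary sources, therefore, the three classical couplings cannot be improved on when $N\ge4$. When $N=3$ they extend exactly to the positive integers.

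The classical derivations of β = 1, 2, 4 assume a symmetry group [3] or closure under squaring [4]. Bakry and Zani [5] computed the spectra of Gaussian matrices built on given algebras, including Clifford algebras. Theorem 1 assumes no such structure, and nothing about eigenvectors or paths.

If Gaussian entries are not required, every β is possible. Dumitriu and Edelman [6] gave a tridiagonal model without a source, Bloemendal and Virág [7] added one spike, and Forrester [8] treated any source by a recursive construction. The law $\mathsf P_t^\mu$ is now studied as the Gaussian β-ensemble with external source [9]. Bloemendal and Virág [10] observed that their models with several spikes do not readily extend to general β, and asked for natural ones that do. Edelman's "ghost" Gaussians [11] are a formal calculus with a related aim. Theorem 1 shows that ordinary Gaussian matrices, in the sense defined above, cannot provide such models. Theorem 2 builds on [6, 7], and its new ingredient is the second spike.

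Section I reduces a realization to a linear space of matrices and relates dimensions in that space to level repulsion. Section II shows that the source imposes multiplication rules on the space. Section III uses these rules to prove Theorem 1, and section IV proves Theorem 2. The conclusion is followed by appendices containing the proofs of the lemmas.

## I. EIGENVALUE DISTRIBUTION OF A GAUSSIAN REALIZATION

### A. The Green Function

In sections I and II any $N\ge1$ is allowed. Put

$$
\Delta=\prod_{i<j}(\lambda_i-\lambda_j),\qquad d_N=N+\beta\binom N2,\qquad
\mathcal D=\sum_i\partial_i^2+\beta\sum_{i<j}\frac{\partial_i-\partial_j}{\lambda_i-\lambda_j}.
$$

We use the following known facts [12, 13]. The operator $\mathcal D$ is symmetric with respect to $\Delta^\beta d\lambda$, and

$$
\mathsf P_t^\mu(d\lambda)=c\,t^{-d_N/2}e^{-(|\mu|^2+|\lambda|^2)/2t}J_\mu(\lambda/t)\,\Delta^\beta d\lambda ,\tag{2}
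$$

with $c$ depending only on $N$ and β. The generalized Bessel function $J_\mu$ is entire and symmetric, and satisfies

$$
J_{s\mu}(\lambda)=J_\mu(s\lambda),\qquad \mathcal DJ_\mu=|\mu|^2J_\mu .
$$

By Rösler's positivity theorem [14], $J_\mu(\lambda)$ is the average of $e^{\xi\cdot\lambda}$ over a probability measure on $\{|\xi|\le|\mu|\}$. Hence

$$
J_\mu(\lambda)\le e^{|\mu||\lambda-\lambda'|}J_\mu(\lambda').\tag{3}
$$

Finally, for symmetric polynomials $f$,

$$
\int f\,d\mathsf P_t^\mu=(e^{t\mathcal D/2}f)(\mu).\tag{4}
$$

These moments determine $\mathsf P_t^\mu$, because it has Gaussian tails.

By scaling, it suffices to prove the theorems for $t=1$. Block sizes and ranks are counted in units of $m$, and $\langle x,y\rangle=m^{-1}\mathrm{tr}(xy)$. A matrix is *scalar* if it is a real multiple of the identity. A spectrum is *$m$-fold* if all its multiplicities are divisible by $m$. In that case $\lambda(x)$ denotes the ordered levels of $x$, and $|x|=|\lambda(x)|$.

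### B. Reduction to a Linear Space

The law of $|\lambda|^2$ already removes the freedom in the covariance.

**Lemma 1** (Appendix A). *Every realization of $\mathsf P_1^\mu$ has the law of $b+G$, where $G$ is the standard Gaussian vector of a real linear space $L$ and $b\in L$. All elements of $L$ have $m$-fold spectrum, $\dim L=d_N$, and $\lambda(b)=\mu$. With a constant $c'$ independent of $s\ge0$,*

$$
\int_L F(\lambda(x))\,e^{s\langle b,x\rangle}dx=c'\int F(\lambda)J_\mu(s\lambda)\Delta^\beta d\lambda .\tag{5}
$$

*Moreover, $sb+\sqrt t\,G$ realizes $\mathsf P_t^{s\mu}$.*

We call $(L,b)$ a *model*. The pair $(L,-b)$ is then also a model, with the order of the levels reversed.

We need a converse for block-diagonal matrices. For these, $\Lambda(x)$ lists the levels of each block, and $\widetilde{\mathcal D}$ is the sum of the operators $\mathcal D$ of the blocks. A *test function* is smooth, compactly supported and symmetric within each block.

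**Lemma 2** (Appendix A). *Let $M$ be a real linear space of block-diagonal Hermitian matrices, with blocks of sizes $k_a$ and $m$-fold spectrum in each block. Suppose that $\dim M=\sum_a d_{k_a}$, that $b\in M$, and that*

$$
\int_M e^{s\langle b,x\rangle}\big(\widetilde{\mathcal D}\phi-s^2|b|^2\phi\big)(\Lambda(x))\,dx=0\tag{6}
$$

*for all $s>0$ and all test functions $\phi$. If $G$ is standard Gaussian on $M$, then block $a$ of $b+G$ realizes $\mathsf P_1^{\lambda(b_{aa})}$.*

By eq. (5), every model satisfies eq. (6) with a single block.

### C. The Volume of Nearly Degenerate Spectra

Level repulsion gives upper bounds on dimensions.

**Lemma 3** (Appendix B). *Let $(L,b)$ be a model with $N$ levels.*

*(a) A submanifold of $L$ consisting of rank-$r$ projections has dimension at most $\beta r(N-r)$.*

*(b) The elements with a repeated level form a set of codimension at least two. Its complement is dense and connected.*

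*(c) Let $U$ be a real linear space of $m\times Nm$ matrices such that $uu^*$ is scalar and $u^*u\in L$ for all $u\in U$. Then every nonzero $u\in U$ satisfies $\dim(uU^*)\ge\dim U-\beta(N-1)$.*

The source also tells us where a fixed share of the volume lies. Let $1_r=(1,\dots,1,0,\dots,0)$, with $r$ ones. Let $\mathcal Z_r$ be the set of rank-$r$ projections $q\in L$ with $\langle b,q\rangle=\mu_1+\dots+\mu_r$.

**Lemma 4** (Appendix B). *Suppose that $\mathcal Z_r$ is nonempty.*

*(a) For every open neighborhood $\mathcal O$ of $\mathcal Z_r$ in $L$, there are $c>0$ and a neighborhood $\mathcal V$ of $1_r$ among ordered levels such that*

$$
\mathrm{vol}\{x\in\mathcal O:\lambda(x)\in S\}\ge c\int_S\Delta^\beta d\lambda\qquad\text{for all Borel }S\subset\mathcal V .
$$

*(b) Some $q\in\mathcal Z_r$ satisfies $\dim\{x\in L:qx+xq=x\}\ge\beta r(N-r)$.*

## II. BLOCK STRUCTURE IMPOSED BY THE SOURCE

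### A. The Diagonal Blocks

Group equal entries of $\mu$ into *clusters*, ordered from the top. Their sizes $(n_1,n_2,\dots)$ form the *type* of the model. Let $e_a$ be the corresponding spectral projections of $b$, and write $x_{ac}=e_axe_c$.

**Lemma 5** (Appendix C). *The space $L_a=\{x_{aa}:x\in L\}$ is contained in $L$ and contains $e_a$. The pair $(L_a,0)$ is a model with $n_a$ levels.*

In particular, $L_a$ consists of scalars when $n_a=1$.

### B. Removal of Clusters

A *cut* is an index $k$ with $\mu_k>\mu_{k+1}$. At a cut write

$$
x=\begin{pmatrix}x_+&x_\times\\x_\times^*&x_-\end{pmatrix},\qquad
\widehat C=\begin{pmatrix}0&C\\C^*&0\end{pmatrix},
$$

where $x_+$ has size $k$. Define

$$
L^\pm=\{x_\pm:x\in L\},\qquad K=\{C:\widehat C\in L\}.
$$

The spaces $L^\pm$ need not be contained in $L$.

**Lemma 6** (Appendix C). *At every cut, $(L^+,b_+)$ and $(L^-,b_-)$ are models. The map $x\mapsto(x_+,x_-)$ takes $L$ onto $L^+\times L^-$, and*

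$$
\dim K=\beta k(N-k).\tag{7}
$$

Thus compressing a model to any run of consecutive clusters gives another model.

### C. The Multiplication Rules

The top $k$ levels coincide when a certain Schur complement vanishes. Level repulsion allows this to cost only $d_k$ real conditions. This forces the Schur complement to stay, to second order, in $L^+$.

**Lemma 7** (Appendix D). *Fix a cut. Let $A$ belong to the sum of the spaces $L_a$ above it, and $B$ to the sum of those below it. For every $C\in K$ and every real function $f$,*

$$
Cf(B)C^*\in L^+,\qquad C^*f(A)C\in L^- .\tag{8}
$$

We also use eq. (8) polarized in $C$, for example $Cf(B)C'^*+C'f(B)C^*\in L^+$.

## III. RESTRICTION OF THE COUPLING

### A. A Simple Level Between Two Clusters

**Proposition 1.** *Consider a model of type $(j,1,n)$, with $j=1$ or $n\ge2$. If some $x\in L$ has $x_{12}=0$ and $x_{23}\ne0$, then $\beta\in\{1,2,4\}$.*

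*Proof.* Let $Z=\{x_{12}:x\in L\}$ and $V=\{x_{23}:x\in L\}$. These are the spaces $K$ of the compressed models of types $(j,1)$ and $(1,n)$. By eqs. (7) and (8), $\dim Z=\beta j$ and $\dim V=\beta n$. Moreover, for $z\in Z$, $v\in V$ and $B\in L_3$,

$$
z^*z\ \text{ and }\ vf(B)v^*\ \text{ are scalar},\qquad v^*v\in L_3.\tag{9}
$$

Now take the cut above the third cluster, and write the elements of its space $K$ as $\binom uv$. Let $V_0\subset V$ be the space of lower rows that occur, and let $U=\{u:\binom u0\in K\}$. Eqs. (7) and (8) give

$$
\dim U+\dim V_0=\beta jn+\beta n,\tag{10}
$$

$$
u^*u\in L_3,\qquad uf(B)v^*\in Z\qquad(u\in U,\ v\in V_0,\ B\in L_3).\tag{11}
$$

By hypothesis and Lemma 5, $V_0\ne0$. Fix a nonzero $v\in V_0$ and put $w=v^*v$.

We first choose a suitable $B$. Let $\Omega\subset L_3$ be the set with distinct levels, and let $q_i$ denote the spectral projections of $B\in\Omega$. The function $\prod_i(\xi-\lambda_i(B))$ is a homogeneous polynomial in $(\xi,B)$, since the power sums of the levels are $m^{-1}\mathrm{tr}B^l$. Factor it into real irreducible polynomials, monic in $\xi$. Since $\Omega$ is connected, the roots of each factor are the $\lambda_i$ with $i$ in a fixed set. Let $p$ be the factor whose set $S$ contains $1$. Differentiation in the direction $w$ gives

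$$
\partial_wp(\lambda_i,B)=-\langle w,q_i\rangle\,\partial_\xi p(\lambda_i,B)\qquad(i\in S).
$$

Near $B=w$ we have $\langle w,q_1\rangle>0$, so $\partial_wp$ is a nonzero polynomial. It has lower degree in $\xi$ than the irreducible $p$, so their resultant is not identically zero. Fix $B\in\Omega$ where the resultant is nonzero. Then $vq_i\ne0$ for all $i\in S$. By eq. (9), $vq_iv^*=c_i>0$. Since $q_i$ has rank one, also $q_iv^*vq_i=c_iq_i$.

By eq. (11), there is a linear map

$$
U\to Z^S,\qquad u\mapsto(uq_iv^*)_{i\in S}.\tag{12}
$$

We claim that it is injective. An element $u$ of its kernel has $uq_i=0$ for all $i\in S$. The function $\ell=\sum_{i\in S}\lambda_i$ is, up to sign, a coefficient of $p$, and is linear on $L_3$. Computing it as its own derivative at $B$ gives

$$
\ell(u^*u)=\sum_{i\in S}\langle u^*u,q_i\rangle=0 .
$$

The levels of $u^*u$ are nonnegative and $1\in S$, so $u=0$.

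It follows that $\dim U\le\beta j|S|\le\beta jn$. Eq. (10) now forces $V_0=V$ and $|S|=n$, and makes the map (12) bijective. Since $u=\sum_ic_i^{-1}(uq_iv^*)vq_i$, we obtain

$$
U=\Big\{\sum_i z_i\,vq_i:\ z_1,\dots,z_n\in Z\Big\}.\tag{13}
$$

Let $\mathcal E$ be the real algebra of $m\times m$ matrices $\zeta$ with $Z\zeta\subset Z$. By eq. (9), $\zeta^*\zeta$ is scalar for each $\zeta\in\mathcal E$. So $\mathcal E$ has no zero divisors, and Frobenius' theorem gives $\dim\mathcal E\in\{1,2,4\}$. It remains to show that $\dim\mathcal E=\beta$.

Eq. (13) gives $Zv\subset U$, and eq. (11) then gives $vV^*\subset\mathcal E$. Lemma 3(c), applied to $L_3$, yields $\dim\mathcal E\ge\beta$.

If $j=1$, then $\dim\mathcal E\le\dim Z=\beta$. If $n\ge2$, polarize the relation $u^*u\in L_3$ and use eq. (13). This shows that $L_3$ contains every $q_i$, and every $q_iv^*\zeta vq_l+q_lv^*\zeta^*vq_i$ with $i<l$ and $\zeta\in\mathcal E$. Hence $n+\binom n2\dim\mathcal E\le d_n$, and again $\dim\mathcal E\le\beta$. ∎

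### B. Two Degenerate Clusters

**Proposition 2.** *Consider a model with at least two clusters, the first of size $k\ge2$ and the last of size $n\ge k$. Suppose that, at the first cut, every $C\in K$ vanishes outside the columns of the last cluster. Then $\beta\in\{1,2,4\}$.*

*Proof.* Write $L'$ for the diagonal space of the last cluster, and omit the zero columns of $C$. Eq. (8) becomes

$$
Cf(B)C^*\in L_1,\qquad C^*f(A)C\in L'\qquad(A\in L_1,\ B\in L').\tag{14}
$$

Taking $f=1$ gives $W=CC^*\in L_1$ and $W'=C^*C\in L'$. Since $W^{l+1}=CW'^lC^*$, every function of $W$ lies in $L_1$. Likewise every function of $W'$ lies in $L'$.

We show that $W$ is invertible for some $C$. Let $r\le k$ be the largest rank in $K$; it is attained on an open set. Put $g(\sigma)=\frac12-\sqrt{\frac14-\sigma}$, and let $f(\sigma)=1-g(\sigma)$ for $\sigma>0$, with $f(0)=0$. For small $C$ of rank $r$, the singular value decomposition shows that

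$$
\begin{pmatrix}f(W)&C\\C^*&g(W')\end{pmatrix}
$$

is a rank-$r$ projection. Extended by zero to the other clusters, it belongs to $L$. Eq. (7) and Lemma 3(a) give $k(N-k)\le r(N-r)$. As $r\le k\le N/2$, we have $r=k$.

Choose $C$ with $W$ invertible. Applying eq. (14) twice gives $Wf(A)W\in L_1$ for all $A\in L_1$. The choice $f(A)=A$ shows that $WL_1W=L_1$, by dimension. The choice $f(A)=A^2$ then shows that $A^2\in L_1$. So $L_1$ is a Jordan algebra of Hermitian matrices, of rank $k$.

This algebra is simple. Otherwise it would contain a nontrivial central projection $p$, and levels would cross on every line $A+tp$. That contradicts Lemma 3(b).

*The case $k\ge3$.* A simple Jordan algebra of Hermitian matrices of rank $k\ge3$ is isomorphic to the self-adjoint $k\times k$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ [4]. Since $\dim L_1=d_k$, we get $\beta\in\{1,2,4\}$.

*The case $k=2$.* Here $\mathcal Z_1$ is the nonempty set of rank-one projections of $L_1$. Take $q$ from Lemma 4(b), and split the first cluster by $q$ and $e_1-q$. The Peirce decomposition gives

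$$
L_1=\left\{\begin{pmatrix}a&z\\z^*&a'\end{pmatrix}:a,a'\in\mathbb R,\ z\in Z\right\},\qquad\dim Z=\beta .
$$

The diagonal components are scalar because they lie in $L_1$ and have $m$-fold spectrum. Squaring shows that $zz^*$ is scalar. After a unitary change of basis in the range of $e_1-q$, we may assume that $1\in Z$.

Let $U=\{u:\binom u0\in K\}$. By Lemma 5, the space $\{x\in L:qx+xq=x\}$ is isomorphic to $Z\oplus U$. Our choice of $q$ therefore gives

$$
\dim U\ge\beta(N-2)\ge\beta n>\beta .
$$

Since $K$ contains an element of full rank, some $C\in K$ has a second row $v$ with $vv^*=1$. Polarize eq. (14) between $C$ and $\binom u0$. For $u\in U$, $B\in L'$ and $z\in Z$, this gives

$$
uBv^*\in Z,\qquad u^*zv+v^*z^*u\in L'.\tag{15}
$$

The map $u\mapsto uv^*$ takes $U$ into the smaller space $Z$. Hence some nonzero $u_0\in U$ has $u_0v^*=0$. Apply the first relation in eq. (15) to $u_0$, with $B$ supplied by the second. The result is $u_0u^*z\in Z$, that is,

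$$
(u_0U^*)Z\subset Z .
$$

In particular $u_0U^*\subset Z$. Lemma 3(c), applied to $L'$, gives $\dim(u_0U^*)\ge\beta$. So $u_0U^*=Z$ and $ZZ\subset Z$. Thus $Z$ is an associative real division algebra of dimension β, and Frobenius' theorem applies. ∎

### C. The General Source

*Proof of Theorem 1.* For β = 1, 2, 4, the classical ensembles with mean $\mathrm{diag}(\mu)$ are realizations [1], with $m=1,1,2$.

Suppose that a model exists for another β. Since $\mu_2>\mu_{N-1}$, some cut has at least two levels on each side. Consider the two clusters adjacent to it, and their outer neighbors when they have size one. Compressing to consecutive clusters, and reversing the order if needed, gives one of three types:

$$
(k,n)\ \text{with }2\le k\le n;\qquad (j,1,n)\ \text{with }j\le n,\ n\ge2;\qquad(1,1,1,1).
$$

The first type is excluded by Proposition 2.

For the second type, Proposition 1 forces $V_0=0$. Eq. (10) then gives $\dim U=\beta(j+1)n$. But $U$ is also a subspace of the space $K$ at the first cut, which has dimension $\beta j(n+1)$. Hence $j=n$, and $U$ is all of that space. Proposition 2 excludes this.

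For the third type, apply Proposition 1 to clusters 1, 2, 3 and then to clusters 2, 3, 4. On $L$ we obtain

$$
x_{12}=0\ \Longrightarrow\ x_{23}=0\ \Longrightarrow\ x_{34}=0 .
$$

At the middle cut, however, $\dim L^-=2+\beta>2$. So Lemma 6 supplies an $x\in L$ with $x_+=0$ and $x_{34}\ne0$, a contradiction. ∎

## IV. REALIZATIONS AT INTEGER COUPLING

### A. The Ensemble

Let β be a positive integer. After a scalar shift, the source in Theorem 2 is $(\mu_1,0,\dots,0,\mu_N)$, with $\mu_1\ge0\ge\mu_N$.

Put $D=\beta(N-1)$ and $m=2^{\lfloor(D-1)/2\rfloor}$. There are $D-1$ anticommuting skew-Hermitian unitary matrices of order $m$. Together with the identity, they define a real-linear map $\Gamma$ on $\mathbb R^D$ with $\Gamma(y)\Gamma(y)^*=|y|^2$. Let $L$ consist of the block-tridiagonal Hermitian matrices with

$$
x_{ii}=a_iI_m,\qquad x_{i,i+1}=\Gamma(y_i),\qquad a_i\in\mathbb R,\quad y_i\in\mathbb R^{\beta(N-i)}\subset\mathbb R^D .
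$$

Then $\dim L=d_N$. A block-diagonal unitary conjugation turns $x$ into $m$ copies of the real tridiagonal matrix with entries $a_i$ and $|y_i|$.

Put

$$
\alpha=\mu_1+\mu_N,\qquad\kappa=\sqrt{-\mu_1\mu_N}.
$$

Let $b\in L$ have $a_1=\alpha$ and $y_1=(\kappa,0,\dots,0)$, with all other coordinates zero. Its levels are $\mu$. The opposite signs of the spikes are used here, to make $\kappa$ real.

### B. Determination of Its Level Distribution

*Proof of Theorem 2.* For the standard Gaussian on $L$, we have $a_i\sim N(0,1)$ and $|y_i|\sim\chi_{\beta(N-i)}/\sqrt2$, all independent. By [6], the levels have density proportional to $\Delta^\beta e^{-|\lambda|^2/2}$. The squared first components $w_i$ of the eigenvectors of the tridiagonal matrix are independent of the levels, with the Dirichlet$(\beta/2,\dots,\beta/2)$ law. They satisfy

$$
a:=a_1=\sum_iw_i\lambda_i,\qquad\rho:=|y_1|^2=\sum_iw_i(\lambda_i-a)^2 .
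$$

Averaging $e^{\langle b,x\rangle}$ over the direction of $y_1$ gives

$$
g(a,\rho)=e^{\alpha a}\,{}_0F_1(D/2;\kappa^2\rho).
$$

So the image of $e^{s\langle b,x\rangle}dx$ under $\lambda$ is proportional to $h(s\lambda)\Delta^\beta d\lambda$, where $h(\lambda)=\mathbb E_w\,g(a,\rho)$.

Introduce the operators

$$
\nabla_{ij}=\partial_{w_i}-\partial_{w_j},\qquad
\mathcal R_{ij}=(w_iw_j)^{1-\beta/2}\,\nabla_{ij}\,(w_iw_j)^{\beta/2}\,\nabla_{ij}.
$$

At the classical couplings these govern the eigenvector weights in Dyson's motion. For every β > 0, integration along the direction $\nabla_{ij}$ gives $\mathbb E_w\mathcal R_{ij}g=0$. Direct differentiation (Appendix E) gives

$$
\mathcal Dg+\sum_{i<j}\frac{2\,\mathcal R_{ij}g}{(\lambda_i-\lambda_j)^2}=g_{aa}+2\rho g_{\rho\rho}+Dg_\rho .\tag{16}
$$

By the differential equation of ${}_0F_1$, the right side is $(\alpha^2+2\kappa^2)g=|\mu|^2g$. Hence $\mathcal Dh=|\mu|^2h$. The symmetry of $\mathcal D$ gives eq. (6), and Lemma 2 shows that $b+G$ realizes $\mathsf P_1^\mu$.

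For the converse, take any model of type $(1,N-2,1)$. Eq. (7) at the first cut shows that $\beta(N-1)$ is an integer. After the first cluster is removed, eq. (7) at the remaining cut shows that $\beta(N-2)$ is an integer. So β is an integer. ∎

## V. CONCLUSION

For $N\ge4$, the correspondence between Gaussian ensembles and Calogero evolution from an arbitrary point cannot be extended beyond β = 1, 2, 4. The obstruction already appears at one time and for one source with $\mu_2>\mu_{N-1}$. Correlations between entries and common degeneracies do not remove it. The condition on the source is sharp, since every other source admits all integer couplings.

For integer β the classification is complete. For non-integer β, the theorems exclude every source except those with at least $N-1$ equal entries. That case is not decided here, although Lemma 1 requires $\beta\binom N2$ to be an integer. The results concern exact laws at finite $N$ with deterministic sources.

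## APPENDIX A: PROOF OF LEMMAS 1 AND 2

*Lemma 1.* The normalization of eq. (2) gives

$$
\int e^{-\sigma|\lambda|^2/2}d\mathsf P_1^\mu=(1+\sigma)^{-d_N/2}\exp\Big(-\frac{\sigma|\mu|^2}{2(1+\sigma)}\Big).
$$

Let $c_i\ge0$ be the eigenvalues of the covariance of the realization, and let $b_i$ be the components of its mean $b$ in an orthonormal eigenbasis. Comparing logarithmic derivatives of the Laplace transforms gives

$$
\sum_i\Big[\frac{c_i}{1+\sigma c_i}+\frac{b_i^2}{(1+\sigma c_i)^2}\Big]=\frac{d_N}{1+\sigma}+\frac{|\mu|^2}{(1+\sigma)^2}.
$$

By uniqueness of partial fractions, exactly $d_N$ of the $c_i$ equal one and the rest vanish. Also $b_i=0$ whenever $c_i=0$, and $|b|=|\mu|$. This gives $L$, with $b\in L$. Having $m$-fold spectrum is a closed condition, so it holds throughout $L$.

Cancelling $e^{-(|b|^2+|x|^2)/2}$ from the two densities gives eq. (5) for $s=1$. Both $dx$ and $\Delta^\beta d\lambda$ are homogeneous of degree $d_N$. So eq. (5) follows for $s>0$ by dilation, and for $s=0$ by continuity. Restoring the Gaussian factors gives the law of the levels of $sb+\sqrt t\,G$. Letting $t\to0$ gives $\lambda(b)=\mu$. ∎

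*Lemma 2.* Radial cutoffs extend eq. (6) to $\phi=fe^{-|\lambda|^2/2t}$, where $f$ is a polynomial symmetric in each block. With $d=\sum_ad_{k_a}$,

$$
\widetilde{\mathcal D}\phi=e^{-|\lambda|^2/2t}\Big[\widetilde{\mathcal D}f-\frac2t\lambda\cdot\nabla f+\Big(\frac{|\lambda|^2}{t^2}-\frac dt\Big)f\Big].
$$

The function $f\circ\Lambda$ is a polynomial on $M$. Since $\Lambda$ is homogeneous and $\dim M=d$, the same formula holds with $\widetilde{\mathcal D}$ replaced on both sides by the flat Laplacian $\nabla_M^2$. Eq. (6) also holds for $\nabla_M^2$, by integration by parts.

Subtract the two versions of eq. (6) at $s=1/t$. With all functions evaluated at $b+\sqrt t\,G$, this gives

$$
\mathbb E\,\widetilde{\mathcal D}f=\mathbb E\,\nabla_M^2f=2\frac d{dt}\mathbb Ef .
$$

The operator $\widetilde{\mathcal D}$ lowers degrees, so the levels of each block have the moments in eq. (4). ∎

## APPENDIX B: PROOF OF LEMMAS 3 AND 4

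*Lemma 3.* By eq. (5) with $s=0$,

$$
\mathrm{vol}\{x\in L:|\lambda(x)-1_r|\le\varepsilon\}\asymp\varepsilon^{d_N-\beta r(N-r)}.
$$

The map $\lambda$ is 1-Lipschitz, so this set contains the $\varepsilon$-neighborhood of any manifold of rank-$r$ projections. This proves (a).

The elements with a repeated level form an algebraic set. Its $\varepsilon$-neighborhood in a fixed ball has volume $O(\varepsilon^{1+\beta})$, so its codimension exceeds one. This proves (b).

For (c), normalize $uu^*=1$ and consider the map $u\mapsto u^*u/(m^{-1}\mathrm{tr}\,uu^*)$. By (a), its differential has rank at most $\beta(N-1)$. Write $u'\in U$ as $\zeta u+u''$, with $\zeta=u'u^*$ and $u''u^*=0$. By polarization, $\zeta+\zeta^*$ is scalar, so the differential sends $u'$ to $u''^*u+u^*u''$. On its kernel $u'=\zeta u$, and so $u'\mapsto uu'^*=\zeta^*$ is injective there. ∎

*Lemma 4.* Put $h=\mu_1+\dots+\mu_r$. Every rank-$r$ projection has $\langle b,q\rangle\le h$. By compactness, there are $\eta>0$ and a relatively open neighborhood $\mathcal V$ of $1_r$ such that

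$$
\lambda(x)\in\mathcal V,\quad x\notin\mathcal O\quad\Longrightarrow\quad\langle b,x\rangle\le h-3\eta .
$$

Shrink $\mathcal V$ so that it is bounded and $|\mu|\,\mathrm{diam}\,\mathcal V\le\eta$.

The set where $\lambda(x)\in\mathcal V$ and $\langle b,x\rangle>h-\eta$ is open and nonempty. So eq. (5) gives $\int_{\mathcal V}J_\mu(s\lambda)\Delta^\beta d\lambda\ge c_1e^{s(h-\eta)}$. Eq. (3) then gives $J_\mu(s\lambda)\ge c_2e^{s(h-2\eta)}$ throughout $\mathcal V$. Using eq. (5) at both $s$ and $0$, we obtain

$$
\int_{x\in\mathcal O,\ \lambda(x)\in S}e^{s\langle b,x\rangle}dx\ \ge\ c'\big(c_2e^{s(h-2\eta)}-e^{s(h-3\eta)}\big)\int_S\Delta^\beta d\lambda .
$$

Fix $s$ so large that the bracket is positive. The integrand on the left is bounded, which proves (a).

For (b), let $\delta$ be the largest dimension in question. The differential of $x\mapsto x^2-x$ at $q$ is $x\mapsto qx+xq-x$, so it has rank at least $d_N-\delta$ on $\mathcal Z_r$. By the implicit function theorem and compactness, the set $\{|x^2-x|\le2\varepsilon\}$ has volume $O(\varepsilon^{d_N-\delta})$ in some neighborhood of $\mathcal Z_r$. Part (a) bounds this volume below by $c\varepsilon^{d_N-\beta r(N-r)}$. Hence $\delta\ge\beta r(N-r)$. ∎

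## APPENDIX C: PROOF OF LEMMAS 5 AND 6

Both proofs use one observation. Let $\nu$ be constant on each block and strictly decreasing between blocks, and let $\phi$ be a test function. For large $R$, the function $F_R(\lambda)=\phi(\lambda-R\nu)$ of ordered levels extends to a smooth symmetric function, and

$$
\mathcal DF_R=(\widetilde{\mathcal D}\phi)(\lambda-R\nu)+O(1/R).\tag{C1}
$$

The error is supported where $\lambda-R\nu$ is bounded.

*Lemma 5.* Take $\nu=\mu$. First-order perturbation theory gives

$$
\lambda(Rb+\sqrt t\,G)-R\mu\ \longrightarrow\ \Lambda_t:=\big(\lambda(\sqrt t\,G_{aa})\big)_a .
$$

In particular, each $G_{aa}$ has $m$-fold spectrum. Apply the forward equation for $\mathsf P_t^{R\mu}$ to $F_R$, and let $R\to\infty$. We obtain

$$
\mathbb E\phi(\Lambda_t)=\phi(0)+\frac12\int_0^t\mathbb E\,\widetilde{\mathcal D}\phi(\Lambda_{t'})\,dt' .
$$

Radial cutoffs extend this to polynomials. By eq. (4), $G_{aa}$ realizes $\mathsf P_1^0$ with $n_a$ levels. By Lemma 1 it is the standard Gaussian on $L_a$.

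Let $X\in L_a$. The variance of $\langle X,G\rangle=\langle X,G_{aa}\rangle$ is $|X|^2$. It is also the squared norm of the projection of $X$ on $L$. Hence $X\in L$.

By eq. (4), the sum of the levels $\langle e_a,G_{aa}\rangle$ has variance $n_a=|e_a|^2$. The same argument gives $e_a\in L_a$. ∎

*Lemma 6.* Let $e$ be the spectral projection of $b$ above the cut. It lies in $L$ by Lemma 5. Put $\Pi x=x_+\oplus x_-$ and $M=\Pi L$, and choose a linear right inverse $\iota:M\to L$ of $\Pi$. Parametrize $L$ by

$$
x_R=Re+\sqrt R\,\widehat C+\iota X,\qquad C\in K,\quad X\in M .
$$

Then $\langle b,x_R\rangle=R\langle b,e\rangle+\langle b,X\rangle$. Second-order perturbation theory gives

$$
\lambda(x_R)-R1_k\ \longrightarrow\ \Lambda(X+\psi(C)),\qquad\psi(C)=CC^*\oplus(-C^*C).
$$

In particular, both blocks of $X+\psi(C)$ have $m$-fold spectrum.

We need a bound to pass to the limit in eq. (6). Suppose that $\lambda(x_R)-R1_k$ lies in a fixed compact set. Then $x_R=Rq+O(1)$ for a rank-$k$ projection $q$. Put $\omega=R|q-e|^2$. We have

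$$
\langle b,e-q\rangle\ge\tfrac12(\mu_k-\mu_{k+1})|q-e|^2,\qquad\Pi(q-e)=(1-2e)(q-e)^2 .
$$

Consequently $|X|+|C|^2=O(1+\omega)$ and $\langle b,X\rangle\le O(1)-c\omega$. On this set, $e^{s\langle b,X\rangle}$ is therefore bounded by a constant times $e^{-c_s(|X|+|C|^2)}$, uniformly for large $R$.

Apply eq. (6) for $L$ to $F_R$, with $\nu=1_k$. Divide by the Jacobian and by $e^{sR\langle b,e\rangle}$, and use eq. (C1) and dominated convergence. Then shift $X$ by the component of $\psi(C)$ in $M$, and write $\psi^\perp$ for the orthogonal component. Since $b\in M$, the result is

$$
\int_K e^{-s\langle b,\psi(C)\rangle}\int_M e^{s\langle b,X\rangle}\big(\widetilde{\mathcal D}\phi-s^2|b|^2\phi\big)\big(\Lambda(X+\psi^\perp(C))\big)\,dX\,dC=0 .\tag{C2}
$$

The quadratic form $\langle b,\psi(C)\rangle$ is positive definite, because $\mu_k>\mu_{k+1}$.

Take $s=1$ and, using radial cutoffs, $\phi=e^{-\sigma|\lambda|^2/2}$. With $d=d_k+d_{N-k}$, we have $\widetilde{\mathcal D}\phi=(\sigma^2|\lambda|^2-\sigma d)\phi$. Here $|\lambda|^2=|X|^2+|\psi^\perp|^2$. The Gaussian integral over $X$ leaves

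$$
\int_K\big(\sigma|\psi^\perp|^2+\dim M-d\big)\,e^{-\sigma|\psi^\perp|^2/2-\langle b,\psi\rangle}\,dC=0\qquad(\sigma>0).
$$

Letting $\sigma\to0$ gives $\dim M=d$. The same identity then gives $\psi^\perp\equiv0$.

Eq. (C2) now reduces to eq. (6) for $M$. By Lemmas 2 and 1, $(L^\pm,b_\pm)$ are models of dimensions $d_k$ and $d_{N-k}$. Hence $M=L^+\oplus L^-$, and $\dim K=d_N-d=\beta k(N-k)$. ∎

## APPENDIX D: PROOF OF LEMMA 7

Let $e$ be as in Appendix C, so that $\mathcal Z_k=\{e\}$. For $x\in L$ near $e$, define the Schur complement

$$
\Phi(x)=x_+-1+x_\times(1-x_-)^{-1}x_\times^* .
$$

Split it as $\Phi^\parallel+\Phi^\perp$, along $L^+$ and its orthogonal complement. We have $\Phi(e)=0$, and the differential at $e$ is $x\mapsto x_+$. So there are analytic coordinates $(\varphi,\eta)$ near $e$, with $\varphi=\Phi^\parallel\in L^+$. Let $\mathcal O$ be a small product of balls in these coordinates.

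Suppose that the top $k$ levels of $x\in\mathcal O$ are within $\varepsilon$ of $1$. Their spectral subspace is the graph of a uniformly bounded matrix $T$, and $(x-1)\binom1T=O(\varepsilon)$. Multiplying on the left by $\big(1,\ x_\times(1-x_-)^{-1}\big)$ gives $\Phi(x)=O(\varepsilon)$. Therefore

$$
|\varphi|=O(\varepsilon),\qquad|\Phi^\perp(0,\eta)|=O(\varepsilon).
$$

By Lemma 4(a), these $x$ occupy volume at least $c\varepsilon^{d_k}$. Since $\dim L^+=d_k$, the first condition alone contributes a factor $O(\varepsilon^{d_k})$. So the measure of the set of $\eta$ satisfying the second condition stays bounded below as $\varepsilon\to0$.

The analytic function $\Phi^\perp(0,\cdot)$ thus vanishes on a set of positive measure, and hence identically. In other words, $\Phi$ vanishes on the manifold $\{\Phi^\parallel=0\}\cap\mathcal O$.

For small $B$ as in the lemma, $e+B$ lies in $L$ and on this manifold. The tangent space there is $\{x\in L:x_+=0\}$, which contains $\widehat C$. Take a curve

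$$
e+B+t\widehat C+t^2x''+O(t^3),\qquad x''\in L,
$$

in the manifold. The coefficient of $t^2$ in the equation $\Phi=0$ gives

$$
C(1-B)^{-1}C^*=-x''_+\in L^+ .
$$

Scaling $B$ and expanding gives $CB^lC^*\in L^+$ for every $l\ge0$. Every real function of $B$ is a real polynomial in $B$, so the first relation in eq. (8) follows. The second is the first for the model $(L,-b)$. ∎

## APPENDIX E: PROOF OF EQ. (16)

Put $\xi_i=\lambda_i-a$ and

$$
T_{ij}=g_{aa}+2(\xi_i+\xi_j)g_{a\rho}+(\xi_i+\xi_j)^2g_{\rho\rho}.
$$

The chain rule gives

$$
\partial_ig=w_i(g_a+2\xi_ig_\rho),\qquad\partial_i^2g=w_i^2T_{ii}+2w_i(1-w_i)g_\rho,
$$

$$
\nabla_{ij}g=(\xi_i-\xi_j)\big(g_a+(\xi_i+\xi_j)g_\rho\big),\qquad\nabla_{ij}^2g=(\xi_i-\xi_j)^2(T_{ij}-2g_\rho).
$$

Also $\mathcal R_{ij}=w_iw_j\nabla_{ij}^2+\frac\beta2(w_j-w_i)\nabla_{ij}$.

Since $\sum_iw_i=1$ and $\sum_iw_i\xi_i=0$, the terms on the left of eq. (16) without a factor β sum to

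$$
\sum_{i,j}w_iw_jT_{ij}=g_{aa}+2\rho g_{\rho\rho}.
$$

The remaining terms sum to $\beta\sum_{i<j}(w_i+w_j)g_\rho=\beta(N-1)g_\rho$. ∎
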